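\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=28mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\oo}{\mathsf{o}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bp}{\bm{\pi}}
\newcommand{\ba}{\bm{a}}
\newcommand{\br}{\bm{r}}

\begin{document}
\title{Markov games under a probability criterion with real goals: measurable equilibria can require exponential memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider nonstationary $N$-person Markov games in which each player maximizes the probability that the nonnegative rewards collected before absorption reach a goal. When absorption is certain and the goals and rewards are rational, a Markov Nash equilibrium is known to exist. We ask what happens when the goals are real and policies must be measurable in them. Under certain absorption, a Borel Markov equilibrium exists if the nonzero rewards are bounded away from zero, and for sets of reward values containing zero no weaker restriction suffices. Our main result is a two-person game with five states and rational data in which every Lebesgue measurable equilibrium needs exponential memory: for infinitely many $n$, it prescribes more than $2^{\eta n}$ different mixed actions at time $n$ for a single state and remaining goal, where $\eta>0$. Exponential memory is always enough in games with boundedly many states and actions. The construction also gives, for every discount factor, an ordinary two-person discounted stochastic game on an uncountable state space in which every Borel equilibrium needs exponential memory.
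\end{abstract}

\section{Introduction}

Most of the theory of stochastic games, starting with Shapley \cite{Shapley}, concerns expected payoffs. Under the probability criterion, each player has instead a profit goal, and maximizes the probability of earning it before the state enters a target set. The part of the goal that remains to be earned is added to the state. A policy is called Markov if it depends only on the time, the state and the remaining goals.

For one decision maker and discounted rewards, threshold probabilities were studied by White \cite{White}. Huang et al.\ \cite{HGP} treat zero-sum games, and Huang and Guo \cite{HG} treat two-person nonzero-sum games. Guo and Wen \cite{GW} allow $N$ players and time-dependent data, and obtain a Markov Nash equilibrium whenever the target set is reached almost surely under all policies. They take the rewards and goals to be rational, which makes the enlarged state space countable. The recent paper \cite{WGGZ} on zero-sum stopping games keeps it countable by fixing one initial goal.

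Uncountable state spaces have been studied extensively for the expected discounted criterion. Mertens and Parthasarathy \cite{MP} prove the existence of measurable history-dependent equilibria. Levy \cite{Levy} gives a game with deterministic transitions that has no measurable stationary or Markov equilibrium, and Levy and McLennan \cite{LM} show that stationary equilibria can fail to exist with absolutely continuous transitions. For absolutely continuous transitions, however, one period of recall restores existence; see Barelli and Duggan \cite{BD} and Ja\'skiewicz and Nowak \cite{JN}. For purely atomic transitions, Hellman and Levy \cite{HL} obtain measurable equilibria under a smoothness condition on the orbit equivalence relation.

It is therefore natural to ask whether the rational goals in \cite{GW} are only a convenience. With real goals, is there a Markov equilibrium that is measurable in the goal? If not, how much of the past must the players remember? The counterexamples above do not settle this. Here the uncountable part of the state is only a counter: it moves by subtraction, has no effect on the transition probabilities, and enters each payoff through one threshold. To our knowledge these questions have not been studied.

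We obtain the following answers. Memory means a deterministic function of the history, and the time, the state and the exact remaining goals are available free of charge.

First, suppose that the target set is reached almost surely. Then a Markov equilibrium exists if measurability is not required. A Borel equilibrium also exists, and its memory grows at most exponentially if the numbers of states and actions are bounded. An equilibrium that is both Borel and Markov exists if the nonzero rewards are bounded away from zero (Theorem \ref{thm:exist}).

Second, there is a two-person game with five states and rational data, satisfying the assumptions of \cite{GW}, in which every measurable equilibrium needs more than $2^{\eta n}$ memory states at infinitely many times $n$. A measurable multipolicy with less memory fails to be an equilibrium at almost every goal in the unit square (Theorem \ref{thm:main}). An exponential lower bound for Borel equilibria can be obtained with rewards from any set that contains zero and accumulates at zero (Theorem \ref{thm:gap}). It can also be obtained in a finite time-homogeneous game whose rewards are discounted by any given factor in $(0,1)$ (Theorem \ref{thm:disc}).

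Third, the construction applies to the expected discounted criterion (Theorem \ref{thm:classic}). This strengthens the nonexistence of Markov equilibria in \cite{Levy} to the nonexistence of equilibria with subexponential memory. It also shows that, without absolute continuity, no bounded recall can replace the one period used in \cite{BD,JN}.

As in \cite{Levy}, we make the equilibrium conditions impose a backward recursion driven by a sequence of digits. The absence of measurable solutions to such recursions is also known in random dynamics \cite{OO}. We realize the recursion by imitation games \cite{MT}, using payoffs that perform arithmetic in the manner of \cite{DGP}. The new step is a recursion whose measurable solutions must take exponentially many values. Its analysis combines a coupling with two known devices: exponentially close coincidences between algebraic data are exact, as used in \cite{Hochman}, and M\"obius maps can be separated at a prime, as in \cite{Tits}.

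Section 2 describes the model and Section 3 gives two preliminary lemmas. Section 4 proves the existence results. Section 5 studies the recursion, and Section 6 constructs the games.

\section{The game model}

We use the model of \cite{GW}, with real numbers in place of rational ones. The players are $k\in I=\{1,\ldots,N\}$, and the data are
\[
\{S_n,\ D,\ A_n^k(i),\ p_n(j\mid i,\ba),\ r_n^k(i,\ba)\}_{n\ge0},
\]
where
\begin{itemize}
\item $S_n$ is the countable set of states at time $n$, and $D\subseteq\bigcap_nS_n$ is the target set;
\item $A_n^k(i)$ is the finite nonempty set of actions of player $k$ in state $i\in S_n$;
\item $p_n(\cdot\mid i,\ba)$ is the law of the next state under the action profile $\ba$;
\item $r_n^k(i,\ba)\in[0,\infty)$ is the reward of player $k$, and $\br_n=(r_n^1,\ldots,r_n^N)$.
\end{itemize}

A \emph{path} is a sequence $(i_0,\ba_0,\ldots,\ba_{n-1},i_n)$ of states outside $D$ and available action profiles, with $p_m(i_{m+1}\mid i_m,\ba_m)>0$ for $m<n$. A path and an initial goal $\bl_0\in\R^N$ determine a \emph{history}
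\[
h_n=(i_0,\bl_0,\ba_0,\ldots,i_n,\bl_n),\qquad \bl_{m+1}=\bl_m-\br_m(i_m,\ba_m).
\]

\begin{definition}
A \emph{policy} $\pi^k$ assigns to every history $h_n$ a probability $\pi_n^k(\cdot\mid h_n)$ on $A_n^k(i_n)$. It is \emph{Borel} (\emph{Lebesgue measurable}) if, for every path, this probability is a Borel (Lebesgue measurable) function of $\bl_0$. It is \emph{Markov} if this probability depends only on $(n,i_n,\bl_n)$, and \emph{stationary} if it depends only on $(i_n,\bl_n)$. A multipolicy $\bp=(\pi^1,\ldots,\pi^N)$ has one of these properties if each $\pi^k$ has it.
\end{definition}

Only countably many histories start from a given $(i,\bl)$. Hence every multipolicy, measurable or not, defines a law $\mathbb P^{\bp}_{(i,\bl)}$ for the states $X_n$, remaining goals $\bm\Lambda_n$ and action profiles $Y_n$ up to the time $\tau_D=\inf\{n:X_n\in D\}$. The probability criterion of player $k$ is
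\[
F^k(i,\bl,\bp)=\mathbb P^{\bp}_{(i,\bl)}\Big(\sum_{n<\tau_D}r_n^k(X_n,Y_n)\ge\lambda^k\Big).
\]
On the event in parentheses we say that player $k$ \emph{succeeds}.

\begin{definition}
A multipolicy $\bp$ is an \emph{equilibrium at} $(i,\bl)$ if no player $k$ can increase $F^k(i,\bl,\bp)$ by changing $\pi^k$. It is a \emph{Nash equilibrium} if it is an equilibrium at every $(i,\bl)\in S_0\times\R^N$.
\end{definition}

\begin{definition}\label{def:mem}
The \emph{memory size} of $\pi^k$ at time $n$ is
\[
M_n(\pi^k)=\sup_{(i,\bl)}\#\{\pi_n^k(\cdot\mid h_n):\ h_n\text{ is a history with }(i_n,\bl_n)=(i,\bl)\}.
\]
The policy \emph{needs exponential memory} if $\limsup_n n^{-1}\log M_n(\pi^k)>0$.
\end{definition}

A policy is Markov exactly when $M_n\le1$ for all $n$. More generally, if the mixed action at time $n$ is determined by $(i_n,\bl_n)$ and a function of the history taking at most $M$ values, then $M_n\le M$. So $M_n$ is bounded for policies run by a finite automaton with deterministic updates. It is also bounded for policies with bounded recall, when the numbers of states and actions are bounded.

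\section{Preliminaries}

We use the two absorption conditions of \cite{GW}. The first is needed only from time $0$, and it follows from the second.

\medskip
\noindent{\bf Assumption A.} $\mathbb P^{\bp}_{(i,\bl)}(\tau_D<\infty)=1$ for all $\bp$ and all $(i,\bl)\in S_0\times\R^N$.

\smallskip
\noindent{\bf Assumption B.} $\beta:=\inf_{n,i,\ba}p_n(D\mid i,\ba)>0$.
\medskip

By a \emph{system} we mean a set $V$ of nodes, finite nonempty action sets for the players at each node, and nonnegative numbers $g^k(v,\ba)$ and $P(v'\mid v,\ba)$ such that
\[
g^k(v,\ba)+\sum_{v'\in V}P(v'\mid v,\ba)\le1 .
\]
A \emph{solution} assigns to each node a mixed action profile $\bm\phi(v)$ and a vector $W(v)\in[0,1]^N$. We require $\bm\phi(v)$ to be a Nash equilibrium, with payoff vector $W(v)$, of the finite game with payoffs
\begin{equation}\label{eq:oneshot}
g^k(v,\ba)+\sum_{v'}P(v'\mid v,\ba)W^k(v'),\qquad k\in I.
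\end{equation}

\begin{lemma}\label{lem:system}
\begin{description}
\item[(a)] Every system has a solution.
\item[(b)] Suppose that $V$ is countable, and that $g$ and $P$ are Borel functions of a parameter $\theta$ in a Borel set $\Theta\subseteq\R^N$. Then a solution can be chosen as a Borel function of $\theta$.
\end{description}
\end{lemma}

\begin{proof}
(a) The set $\mathcal K$ of all pairs $(\bm\phi,W)$ is a compact convex subset of a product of Euclidean spaces. Each payoff \eqref{eq:oneshot} is continuous on $\mathcal K$, being a uniform limit of finite sums. Associate with $(\bm\phi,W)$ all pairs $(\tilde{\bm\phi},\tilde W)$ such that, in each game \eqref{eq:oneshot}, every $\tilde\phi^k(v)$ is a best reply to $\bm\phi(v)$ and $\tilde W(v)$ is the payoff vector of $\bm\phi(v)$. This correspondence has a closed graph and nonempty convex values. By the Fan--Glicksberg theorem \cite{Fan}, such a correspondence on a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. A fixed point is a solution.

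(b) Now $\mathcal K$ is metrizable. The set of $(\theta,\bm\phi,W)$ such that $(\bm\phi,W)$ is a solution for $\theta$ is defined by countably many weak inequalities between functions that are Borel in $\theta$ and continuous on $\mathcal K$. It is therefore a Borel subset of $\Theta\times\mathcal K$ with nonempty compact sections. By the Arsenin--Kunugui theorem \cite[Theorem 18.18]{Kechris}, such a set contains the graph of a Borel map on $\Theta$.
\end{proof}

The \emph{system of the game} has the nodes $v=(n,i,\bl)$ with $i\in S_n\setminus D$. Under $\ba$, the node $v$ passes to $(n+1,j,\bl-\br_n(i,\ba))$ with weight $p_n(j\mid i,\ba)$ for $j\notin D$, and
\[
g^k(v,\ba)=p_n(D\mid i,\ba)\,\I\{\lambda^k\le r_n^k(i,\ba)\}.
\]
The next lemma is a form of the comparison theorem of \cite{GW}.

\begin{lemma}\label{lem:verify}
Let Assumption A hold. Let $(\bm\phi,W)$ solve the system of the game on a set of nodes that contains $(0,i,\bl)$ and is closed under transitions. If $\bp$ plays $\bm\phi(n,i_n,\bl_n)$ after every history starting at $(i,\bl)$, then $\bp$ is an equilibrium at $(i,\bl)$.
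\end{lemma}

\begin{proof}
Put $Z_n=W^k(n,X_n,\bm\Lambda_n)$ for $n<\tau_D$, and $Z_n=\I\{\Lambda^k_{\tau_D}\le0\}$ for $n\ge\tau_D$. This bounded process is a martingale under $\bp$, and a supermartingale under any deviation of player $k$. By Assumption A it converges almost surely to the indicator that player $k$ succeeds. So player $k$ gets $W^k(0,i,\bl)$ under $\bp$, and at most this after a deviation.
\end{proof}

\section{The existence of Nash equilibria}

\begin{theorem}\label{thm:exist}
Under Assumption A, the following statements hold.
\begin{description}
\item[(a)] There is a Markov Nash equilibrium, not necessarily measurable.
\item[(b)] There is a Borel Nash equilibrium whose mixed actions at time $n$ depend only on $(\bl_0,i_n,\bl_n)$. For each player, $M_n$ is at most the number of values of $\sum_{m<n}\br_m(i_m,\ba_m)$ along paths. In particular, $M_n\le L^n$ if there are at most $L$ pairs $(i,\ba)$ at each time.
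\item[(c)] If all rewards belong to $\{0\}\cup[\Delta,\infty)$ for some $\Delta>0$, there is a Borel Markov Nash equilibrium. It can be taken stationary if the data do not depend on $n$.
\end{description}
\end{theorem}

\begin{proof}
(a) Apply Lemma \ref{lem:system}(a) to the system of the game, and then Lemma \ref{lem:verify}.

(b) Let $\mathcal Z_0=\{0\}$, and let $\mathcal Z_{n+1}$ consist of all sums $z+\br_n(i,\ba)$ with $z\in\mathcal Z_n$. For $\theta\in\R^N$, the nodes $(n,i,\theta-z)$ with $z\in\mathcal Z_n$ are closed under transitions. Indexed by $(n,i,z)$, they form a countable system whose data are Borel in $\theta$. Choose a Borel solution by Lemma \ref{lem:system}(b), and play it with $\theta=\bl_0$. By Lemma \ref{lem:verify} this is a Nash equilibrium. The bound on $M_n$ holds because $\bl_0=\bl_n+\sum_{m<n}\br_m(i_m,\ba_m)$.

(c) Write $\bl_+$ for the coordinatewise positive part. For $\br\ge0$ we have $(\bl-\br)_+=(\bl_+-\br)_+$, and $\lambda^k\le r^k$ if and only if $\lambda^k_+\le r^k$. It thus suffices to find a Borel solution for goals in $[0,\infty)^N$, with the update $\bl\mapsto(\bl-\br)_+$. Composing it with $\bl\mapsto\bl_+$ gives a solution of the system of the game.

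Define the rank of $\bl\in[0,\infty)^N$ to be $\sum_k\lceil\lambda^k/\Delta\rceil$. An update either leaves $\bl$ unchanged or lowers its rank. Suppose that a Borel solution has been constructed for all ranks below $m$, which is vacuous for $m=0$. For $\theta$ of rank $m$, consider the following system on the nodes $(n,i)$. If $(\theta-\br_n(i,\ba))_+=\theta$, keep the data $g$ and $p_n$ of the game at goal $\theta$. Otherwise, set the transition weights to zero and add to $g^k$ the known quantity
\[
\sum_{j\notin D}p_n(j\mid i,\ba)\,W^k\big(n+1,j,(\theta-\br_n(i,\ba))_+\big).
\]
These data are Borel in $\theta$, so Lemma \ref{lem:system}(b) extends the solution to rank $m$. Induction and Lemma \ref{lem:verify} give the first assertion. If the data do not depend on $n$, omit $n$ from the nodes throughout.
\end{proof}

\begin{remark}
Part (c) covers every finite time-homogeneous game satisfying Assumption A, even when its rewards are rationally independent. For $N=1$ no condition on the rewards is needed. Indeed, the iterates of $W\mapsto\max_a[g+\sum PW]$, started from $0$, increase to a Borel fixed point. Choosing the first maximizing action gives a Borel solution.
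\end{remark}

\section{A recursion that needs exponential memory}

This section contains no games. We construct two maps $G_0,G_1$ and study the recursion $u_n=G_{x_n}(u_{n+1})$ driven by a binary sequence $x$. Put
\[
J_0=\big[\tfrac9{16},\tfrac{19}{32}\big],\qquad J_1=\big[\tfrac1{16},\tfrac3{32}\big],\qquad J=J_0\cup J_1 .
\]
A \emph{letter} is one of the eight triples $\ell=(d,e,\pm)$ with $d,e\in\{0,1\}$. To it we attach a M\"obius map, called a \emph{branch},
\[
B_\ell(u)=t_\ell+\frac{s_\ell}{c_d-u}.
\]

\begin{lemma}\label{lem:maps}
The numbers $c_0,c_1\in(2,3)$ and $s_\ell,t_\ell$ can be chosen in $\mathbb Z[1/2]$ so that:
\begin{description}
\item[(a)] for all $d,e$, we have $|B_{(d,e,\pm)}'|>4/3$ on $J_e$, and $\min\{B_{(d,e,+)},B_{(d,e,-)}\}$ maps $J_e$ into the interior of $J_d$;
\item[(b)] modulo $11$, every $s_\ell$ is zero and the ten numbers $c_0,c_1,t_\ell$ are distinct.
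\end{description}
\end{lemma}

\begin{proof}
First take $c_0=c_1=5/2$. Choose real $s_\ell,t_\ell$ so that, at the midpoint of $J_e$, the map $B_{(d,e,\pm)}$ has value $\max J_d-1/256$ and derivative $\pm3/2$. Points of $J_e$ are within $1/64$ of the midpoint, and $c_d-u\ge1$. So on $J_e$ the derivative differs from its midpoint value by a factor between $(63/64)^2$ and $(65/64)^2$, and its absolute value lies in $(1.4,1.6)$. The minimum of the two branches therefore lies below $\max J_d$ by at least $1/256$, and by at most $1/256+1.6/64<1/32$. This gives (a).

Property (a) is open in the parameters, and every residue class of $\mathbb Z[1/2]$ modulo $11$ is dense in $\R$. A small perturbation therefore gives (b) as well.
\end{proof}

Fix these parameters, and note that $s_\ell\ne0$ by (a). Define $G_d:J\to J_d$ by
\[
G_d(u)=\min\{B_{(d,e,+)}(u),B_{(d,e,-)}(u)\},\qquad u\in J_e.
\]
Let $\ell(d,u)$ be the letter attaining the minimum, with $+$ chosen in a tie.

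For a word $w=(d_0,\ldots,d_{k-1})\in\{0,1\}^k$ and $f\in J$, put $f_k=f$ and $f_j=G_{d_j}(f_{j+1})$. Write $G_w(f)=f_0$ and $\ell_w(f)=\ell(d_0,f_1)$, so that $\ell_w(f)$ names the last branch applied. We shall show that two trajectories very rarely come close through different branches. The first step turns approximate coincidences into exact ones. We identify $2\times2$ matrices with vectors of $\R^4$, with the Euclidean inner product and norm.

\begin{lemma}\label{lem:exact}
Let $\mathcal H$ be a set of integer $2\times2$ matrices of norm at most $Q$, where $Q\ge1$. Suppose that there are unit vectors $v,v'\in\R^2$ with
\[
|v^{\top}Hv'|\le\varepsilon:=Q^{-8}/100\qquad\text{for all }H\in\mathcal H.
\]
Then there are a number field $\mathbb F$ and nonzero $\xi,\xi'\in\mathbb F^2$ with $\xi^{\top}H\xi'=0$ for all $H\in\mathcal H$.
\end{lemma}

\begin{proof}
It suffices to find a nonzero singular matrix $X$ over a number field with $\sum_{i,j}H_{ij}X_{ij}=0$ for all $H\in\mathcal H$, since such a matrix has the form $\xi\xi'^{\top}$.

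If $\mathcal H$ spans a space of dimension at most two, take independent rational matrices $X_1,X_2$ orthogonal to it. The binary quadratic form $\det(aX_1+bX_2)$ has a nontrivial zero over a field of degree at most two, and this gives $X$.

Otherwise choose independent $H_1,H_2,H_3\in\mathcal H$, and let $X$ be their cross product in $\R^4$. It is an integer vector orthogonal to all three. Its norm is the volume of their parallelepiped, so $1\le\|X\|\le Q^3$. Decompose the unit vector $vv'^{\top}$ as
\[
vv'^{\top}=tX/\|X\|+E,\qquad E\in\operatorname{span}(H_1,H_2,H_3).
\]
Each vector of the basis dual to $H_1,H_2,H_3$ in this span has norm at most $Q^2/\|X\|\le Q^2$. Since $|\langle H_j,E\rangle|\le\varepsilon$, we get $\|E\|\le3Q^2\varepsilon$, and hence $|t|\ge1/2$. For $H\in\mathcal H$,
\[
|\langle H,X\rangle|\le2Q^3(\varepsilon+Q\|E\|)\le8Q^6\varepsilon<1 .
\]
Also $|\det(vv'^{\top}-E)|\le\|E\|+\|E\|^2/2\le2\|E\|$, so
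\[
|\det X|\le4Q^6\cdot2\|E\|\le24Q^8\varepsilon<1 .
\]
The numbers $\langle H,X\rangle$ and $\det X$ are integers, and therefore vanish.
\end{proof}

\begin{lemma}\label{lem:collision}
There is a constant $C>2$ with the following property. For every $k\ge1$ and $f,f'\in J$ there are words $w_*,w_*'\in\{0,1\}^k$ such that any $w,w'\in\{0,1\}^k$ with
\begin{equation}\label{eq:bad}
\ell_w(f)\ne\ell_{w'}(f')\qquad\text{and}\qquad|G_w(f)-G_{w'}(f')|\le C^{-k}
\end{equation}
satisfy $w=w_*$ or $w'=w_*'$.
\end{lemma}

\begin{proof}
The branch $B_\ell$ is represented by the matrix
$\left(\begin{smallmatrix}-t_\ell&t_\ell c_d+s_\ell\\-1&c_d\end{smallmatrix}\right)$,
whose determinant is $s_\ell\ne0$. Multiply the eight matrices by a power of $2$ to make them integral. Let $L\ge1$ bound their norms, and put $C=100L^{18}$.

Fix $k,f,f'$. Let $R_w$ be the product of the matrices of the $k$ branches used in computing $G_w(f)$. Define $R'_{w'}$ in the same way from $f'$. Let $\mathcal H$ consist of the matrices
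\[
H=R_w^{\top}\begin{pmatrix}0&1\\-1&0\end{pmatrix}R'_{w'}
\]
for all pairs $(w,w')$ satisfying \eqref{eq:bad}. Their norms are at most $Q=L^{2k}$. Let $v,v'$ be the unit vectors in the directions of $(f,1)^{\top},(f',1)^{\top}$. Then $R_wv=y\,(G_w(f),1)^{\top}$ with $|y|\le L^k$, and likewise for $R'_{w'}v'$. Thus
\[
|v^{\top}Hv'|=|\det(R_wv,R'_{w'}v')|\le QC^{-k}\le Q^{-8}/100 .
\]
By Lemma \ref{lem:exact}, there are points $\xi,\xi'$ of the projective line over a number field $\mathbb F$ such that, on this line,
\begin{equation}\label{eq:exact}
R_w\xi=R'_{w'}\xi'\qquad\text{for every pair satisfying \eqref{eq:bad}.}
\end{equation}

Fix a prime ideal $\mathfrak p$ of $\mathbb F$ above $11$. Denote by a bar the reduction of the projective line modulo $\mathfrak p$. If $\bar\zeta\ne\bar c_d$, then $1/(c_d-\zeta)$ is $\mathfrak p$-integral, its value at $\zeta=\infty$ being $0$. Lemma \ref{lem:maps}(b) then gives
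\begin{equation}\label{eq:ping}
\overline{B_\ell(\zeta)}=\bar t_\ell\qquad\text{if }\ell=(d,e,\pm)\text{ and }\bar\zeta\ne\bar c_d .
\end{equation}

Apply to $\xi$, one after another, the $k$ branches that make up $R_w$. Call $w$ \emph{exceptional} if, before every step, the current point reduces to $\bar c_d$, where $d$ is the digit used at that step. If $w$ is not exceptional, then \eqref{eq:ping} applies at some step. It then applies at all later steps, since no $\bar t_\ell$ equals $\bar c_0$ or $\bar c_1$. In that case $R_w\xi$ reduces to $\bar t_{\ell_w(f)}$.

At most one word is exceptional. Indeed, since $\bar c_0\ne\bar c_1$, the point $\bar\xi$ determines the first digit used. This digit and $f$ determine the first branch. That branch determines both the next real point and the next point over $\mathbb F$, and the argument repeats.

Let $w_*$ be the exceptional word, or any word if there is none. Define $w_*'$ in the same way from $f'$ and $\xi'$. If \eqref{eq:bad} held with $w\ne w_*$ and $w'\ne w'_*$, then \eqref{eq:exact} would give $\bar t_{\ell_w(f)}=\bar t_{\ell_{w'}(f')}$. This contradicts Lemma \ref{lem:maps}(b).
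\end{proof}

Let $\X$ be the space of binary sequences $x=(x_0,x_1,\ldots)$, and let $\mu$ be the completed fair coin-tossing measure on $\X$. For the rest of the paper put
\[
\alpha=\frac{\log(4/3)}{\log C}\in(0,1),\qquad\eta=\frac\alpha8 .
\]

\begin{proposition}\label{prop:key}
Let $E\subseteq\X$ and $u_n:E\to J$ be $\mu$-measurable, with
\begin{equation}\label{eq:rec}
u_n(x)=G_{x_n}(u_{n+1}(x))\qquad\text{for all }n\ge0
\end{equation}
for every $x\in E$. Suppose that, for all large $n$, each of the sets
\[
U_n(x)=\{u_n(y):\ y\in E,\ y_j=x_j\text{ for all }j\ge n\},\qquad x\in\X,
\]
has at most $2^{\eta n}$ elements. Then $\mu(E)=0$.
\end{proposition}

\begin{proof}
Suppose that $\mu(E)>0$. Let $\mu_m$ be the law of a pair $(x,x')$ of fair sequences that share their first $m$ digits and are otherwise independent. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\mu_m(E\times E)=\int\mu(E\mid x_0,\ldots,x_{m-1})^2\,d\mu\ge\mu(E)^2 .
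\end{equation}
For $x\in E$ put $\ell_n(x)=\ell(x_n,u_{n+1}(x))$. On $E\times E$, let $T$ be the first $n$ with $\ell_n(x)\ne\ell_n(x')$. Events involving $T$ are understood as subsets of $E\times E$. The letter $\ell_n(x)$ records the digit $x_n$, so $T$ is finite $\mu_m$-almost everywhere on $E\times E$. We show that $T$ is unlikely to be large and also unlikely to be small.

\emph{Large values of $T$.} Suppose that $T=t$ and $k:=\lfloor\alpha t\rfloor\ge1$. For $n<t$, the points $u_{n+1}(x)$ and $u_{n+1}(x')$ lie in the same interval $J_e$ and are mapped by the same branch. Lemma \ref{lem:maps}(a) gives
\[
|u_t(x)-u_t(x')|\le(3/4)^t|u_0(x)-u_0(x')|\le C^{-k}.
\]
Hence \eqref{eq:bad} holds for $w=(x_t,\ldots,x_{t+k-1})$, $w'=(x'_t,\ldots,x'_{t+k-1})$ and
\[
f=u_{t+k}(x)\in U_{t+k}(x),\qquad f'=u_{t+k}(x')\in U_{t+k}(x').
\]

Now condition $\mu_m$ on the digits of $x$ and $x'$ with index at least $t+k$. This fixes the sets $U_{t+k}(x)$ and $U_{t+k}(x')$, while each of $w,w'$ remains uniform on $\{0,1\}^k$. By Lemma \ref{lem:collision}, for each fixed pair $(f,f')$ the conditional probability of \eqref{eq:bad} is at most $2^{1-k}$. A union bound gives, for all $t$ beyond a threshold independent of $m$,
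\[
\mu_m(T=t)\le2^{2\eta(t+k)}\,2^{1-k}\le4\cdot2^{-\alpha t/2}.
\]
We can therefore fix $n_0$ such that $\mu_m(n_0\le T<\infty)\le\mu(E)^2/2$ for every $m$.

\emph{Small values of $T$.} Let $\Phi=(\ell_0,\ldots,\ell_{n_0-1})$ on $E$, and let $\Phi$ be constant outside $E$. This measurable function has finitely many values. So there are functions $\Phi_m$ of the first $m$ digits with $\mu(\Phi\ne\Phi_m)\to0$. Since $\Phi_m(x)=\Phi_m(x')$ under $\mu_m$,
\[
\mu_m(T<n_0)\le2\mu(\Phi\ne\Phi_m)\longrightarrow0\qquad(m\to\infty).
\]
For large $m$, the two estimates contradict \eqref{eq:jensen}.
\end{proof}

\section{Examples and lower bounds}

We first construct a bimatrix game in which the equilibrium payoff of player 1 is a prescribed function of one entry.

\begin{lemma}\label{lem:gate}
Let $c\ge2$, and let $\psi:\R\to[0,1]$ have the form $\psi(z)=\nu_0+\sum_{j=1}^m\nu_j(z-z_j)_+$, with $m\ge1$ and all $z_j\ge0$. Put $A=\{\oo,\cc,*,1,\ldots,m\}$. For every sufficiently small $\delta>0$ there is $P:A\times A\to[0,1/2]$ with the following property. For all $u\in[0,1]$ and $u'\ge0$, every Nash equilibrium $(p,q)$ of the bimatrix game with payoffs
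\begin{equation}\label{eq:gate}
P(a,b)+\delta u\,\I\{a=b=\cc\},\qquad\tfrac18\I\{a=b\}+\delta u'\,\I\{a=b=\cc\}
\end{equation}
has $p_\cc>0$ and $q_\cc=\dfrac1{4(c-u)}$, and gives player 1 the payoff $\dfrac18+\dfrac{\psi(q_\cc)}{16}$. If $c$, $\delta$ and all $\nu_j,z_j$ are rational, then so is $P$.
\end{lemma}

\begin{proof}
Define affine functions of a mixed action $q$ by
\begin{align*}
\chi_\oo(q)&=0,&\chi_j(q)&=\frac{q_\cc-z_j}m-q_j\quad(1\le j\le m),\\
\chi_\cc(q)&=\frac14-cq_\cc,&\chi_*(q)&=\frac14\Big(\nu_0+m\sum_{j=1}^m\nu_jq_j\Big)-q_* .
\end{align*}
Write $\chi_a(b)$ for the value at the pure action $b$, and put
\[
P(a,b)=\tfrac18+\tfrac14\I\{b=*\}+\delta\chi_a(b).
\]
For small $\delta$ these entries lie in $[0,1/2]$. Against $q$, action $a$ gives player 1 the payoff $\frac18+\frac14q_*+\delta y_a$, where $y_a=\chi_a(q)+uq_\cc\I\{a=\cc\}$.

Let $(p,q)$ be an equilibrium, and put $y=\max_ay_a\ge y_\oo=0$. Action $a$ gives player 2 a positive payoff if $p_a>0$, and zero otherwise. So $q_a>0$ implies $p_a>0$, which in turn implies $y_a=y$. Thus $y_a\le y$ for all $a$, with equality whenever $q_a>0$. Solving these conditions successively for $a=\cc$, $a=j$ and $a=*$ gives
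\[
q_\cc=\frac{(\frac14-y)_+}{c-u},\qquad q_j=\frac{(q_\cc-my-z_j)_+}m,\qquad q_*=\Big(\frac{\psi(q_\cc-my)}4-y\Big)_+ .
\]
Each of $q_\cc$, $\sum_jq_j$ and $q_*$ is at most $1/4$. Hence $q_\oo>0$, and so $y=0$. The formulas for $q_\cc$ and for the payoff follow, and $q_\cc>0$ implies $p_\cc>0$.
\end{proof}

For $d\in\{0,1\}$, define $\psi_d$ by
\begin{equation}\label{eq:psi}
\frac12\Big(\frac18+\frac{\psi_d(z)}{16}+1-d\Big)=G_d(u),\qquad z=\frac1{4(c_d-u)},\quad u\in J .
\end{equation}
This defines $\psi_d$ on two disjoint intervals of positive numbers. Its values lie in $[0,1]$, because $G_d(J)\subseteq J_d$. On each interval it is the minimum of two affine functions, because $B_\ell(u)=t_\ell+4s_\ell z$. Extend $\psi_d$ continuously to $\R$, linearly between the intervals and by constants outside them. It then has the form required in Lemma \ref{lem:gate}, with rational coefficients and $m\le6$. Let $P_d$ be the matrix given by that lemma for $(c_d,\psi_d)$. We use the same small rational $\delta\le1/8$ for both values of $d$.

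\begin{example}\label{ex:main}
There are two players and five states $0,1,\omega_1,\omega_2,\partial$, with $D=\{\partial\}$. In state $d\in\{0,1\}$, both players have the action set of $P_d$. After the actions $(a,b)$, the next state is
\begin{itemize}
\item $\omega_1$ with probability $P_d(a,b)$;
\item $\omega_2$ with probability $\frac18\I\{a=b\}$;
\item each of $0$ and $1$ with probability $\frac\delta2\I\{a=b=\cc\}$;
\item $\partial$ with the remaining probability, which is at least $1/4$.
\end{itemize}
In the other states there is one action, and the next state is $\partial$. So Assumption B holds. The rewards do not depend on the actions. They are
\[
\br_n(d)=(d\rho_n,\rho_n'),\qquad\br_n(\omega_1)=(\sigma_n,0),\qquad\br_n(\omega_2)=(0,\sigma_n'),\qquad\br_n(\partial)=(0,0),
\]
where the four nonnegative sequences will be chosen below. We impose the following condition on them and on the goal $\lambda^2$ of player 2.

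\medskip
\noindent{\bf Condition C.} For every $n\ge0$,
\[
\rho_n>0,\qquad\sigma_{n+1}\le\rho_n\le\sigma_n-\sigma_{n+1},\qquad0<\lambda^2-\sum_{j\le n}\rho_j'\le\sigma'_{n+1}.
\]
\end{example}

Let $\X_*\subset\X$ be the set of sequences with infinitely many ones; it has full measure. For $x\in\X_*$ put $\lambda(x)=\sum_nx_n\rho_n$. Let $h_n(x)$ be the history with initial goal $(\lambda(x),\lambda^2)$, states $x_0,\ldots,x_n$, and actions $(\cc,\cc)$ at all earlier times. Along this history, the states spell out the digits of the first player's goal.

\begin{proposition}\label{prop:game}
In Example \ref{ex:main}, let Condition C hold. Let $\bp$ be a multipolicy such that the functions $q_n(x)=\pi_n^2(\cc\mid h_n(x))$ are $\mu$-measurable, and put
\begin{equation}\label{eq:u}
u_n(x)=\frac12\Big(\frac18+\frac{\psi_{x_n}(q_n(x))}{16}+1-x_n\Big)\in J_{x_n}.
\end{equation}
Let $E$ be the set of $x\in\X_*$ that satisfy \eqref{eq:rec}.
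\begin{description}
\item[(a)] If $x\in\X_*$ and $\bp$ is an equilibrium at $(x_0,(\lambda(x),\lambda^2))$, then $x\in E$. This part does not require measurability.
\item[(b)] If $M_n(\pi^2)\le2^{\eta n}$ for all large $n$, then $\mu(E)=0$.
\end{description}
\end{proposition}

\begin{proof}
(a) Condition C gives $\sum_{n\le j<l}\rho_j+\sigma_l\le\sigma_n$ for $l\ge n$. Hence $\sum_{j\ge n}\rho_j\le\sigma_n$, and player 1 can collect at most $\sigma_n$ from time $n$ onwards. After the reward at $h_n(x)$ is paid, the remaining goal of player 1 is
\[
\lambda^1_{n+1}=\sum_{j\ge n+1}x_j\rho_j\in(0,\sigma_{n+1}],
\]
and that of player 2 lies in $(0,\sigma'_{n+1}]$. So if the next state is $\omega_k$, only player $k$ succeeds. If it is $\partial$, neither succeeds.

If the next state is $x_{n+1}$, the history becomes $h_{n+1}(x)$. Suppose instead that it is $1-x_{n+1}$. There are two cases.
\begin{itemize}
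\item If $x_{n+1}=0$, player 1 receives $\rho_{n+1}\ge\sigma_{n+2}\ge\lambda^1_{n+1}$, and succeeds.
\item If $x_{n+1}=1$, player 1 receives nothing at time $n+1$, and at most $\sigma_{n+2}\le\rho_{n+1}<\lambda^1_{n+1}$ afterwards. So player 1 fails.
\end{itemize}

Let $V_n$ be the probability that player 1 succeeds when $\bp$ is followed from $h_n(x)$, and put $v_n=(V_n+1-x_n)/2\in[0,1]$. Keep the play after time $n$ fixed. By the above, the success probabilities as functions of the actions at $h_n(x)$ are given by \eqref{eq:gate}, with $P=P_{x_n}$, $u=v_{n+1}$ and some $u'\in[0,1]$.

If $h_n(x)$ is reached with positive probability, the mixed actions there form a Nash equilibrium of this bimatrix game. Otherwise a player could gain by a change at this one history. By Lemma \ref{lem:gate}, the pair $(\cc,\cc)$ then has positive probability, so $h_{n+1}(x)$ is also reached with positive probability. By induction, Lemma \ref{lem:gate} applies for all $n$, and gives
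\[
V_n=\frac18+\frac{\psi_{x_n}(q_n(x))}{16},\qquad q_n(x)=\frac1{4(c_{x_n}-v_{n+1})}.
\]
The first equality says that $v_n=u_n(x)\in J$ for all $n$. The second, with \eqref{eq:psi}, now gives \eqref{eq:rec}.

(b) The set $E$ and the functions $u_n$ are measurable. If $x,y\in\X_*$ agree from index $n$ onwards, then $h_n(x)$ and $h_n(y)$ end with the same state and remaining goals. By \eqref{eq:u}, each set $U_n(x)$ has at most $M_n(\pi^2)$ elements. Apply Proposition \ref{prop:key}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is a two-person game satisfying Assumption B, with five states, at most nine actions per player in each state, rational time-independent transition probabilities and rational rewards, for which the following statements hold.
\begin{description}
\item[(a)] Suppose that $\pi^2$ is Lebesgue measurable and $M_n(\pi^2)\le2^{\eta n}$ for all large $n$. Then, for any $\pi^1$ and almost every $\bl\in(0,1]^2$, the multipolicy $\bp$ fails to be an equilibrium at $(0,\bl)$ or at $(1,\bl)$. In particular, every Lebesgue measurable Nash equilibrium has $M_n(\pi^2)>2^{\eta n}$ for infinitely many $n$.
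\item[(b)] There is a Borel Nash equilibrium with $M_n\le2^n$ for both players and all $n$. There are also Markov Nash equilibria, and none of them is Lebesgue measurable.
\end{description}
\end{theorem}

\begin{proof}
In Example \ref{ex:main} take $\rho_n=2^{-n-1}$, $\sigma_n=2^{-n}$, $\rho_n'=0$ and $\sigma_n'=1$. Condition C holds for every $\lambda^2\in(0,1]$. The map $x\mapsto\lambda(x)$ is a Borel isomorphism of $\X_*$ onto $(0,1]$, and it carries $\mu$ to Lebesgue measure.

(a) Regard $q_n$ and $u_n$ as Lebesgue measurable functions of $(\lambda(x),\lambda^2)\in(0,1]^2$. Let $\widehat E$ be the measurable set on which \eqref{eq:rec} holds. For almost every $\lambda^2$, all the $q_n$ are $\mu$-measurable in $x$. By Proposition \ref{prop:game}(b), the corresponding section of $\widehat E$ is null. So $\widehat E$ is null by Fubini's theorem. By Proposition \ref{prop:game}(a), it contains every $\bl\in(0,1]^2$ such that $\bp$ is an equilibrium at both $(0,\bl)$ and $(1,\bl)$.

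(b) Along a path, all states before the last belong to $\{0,1\}$. So the reward accumulated before time $n$ takes at most $2^n$ values. Apply Theorem \ref{thm:exist}(a),(b) and part (a).
\end{proof}

\begin{remark}
This game satisfies the hypotheses of \cite[Theorem 2]{GW}, which gives a Markov equilibrium for goals in $\mathbb Q^2$. By Theorem \ref{thm:main}, that equilibrium has no extension to a measurable Markov equilibrium on $\R^2$. The rewards of player 2 are $0$ and $1$. Thus in Theorem \ref{thm:exist}(c) the condition on the rewards cannot be dropped even for one player.
\end{remark}

The next two theorems show exactly which reward values, and which discount factors, guarantee a Borel Markov equilibrium.

\begin{theorem}\label{thm:gap}
Let $0\in R\subseteq[0,\infty)$. The following statements are equivalent.
\begin{description}
\item[(a)] Zero is an isolated point of $R$.
\item[(b)] Every game with rewards in $R$ that satisfies Assumption A has a Borel Markov Nash equilibrium.
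\item[(c)] Every two-person game with five states and rewards in $R$ that satisfies Assumption B has a Borel Nash equilibrium in which neither policy needs exponential memory.
\end{description}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:exist}(c), (a) implies (b), and clearly (b) implies (c). Suppose that (a) fails. Choose positive elements $\sigma_0,\rho_0,\sigma_1,\rho_1,\ldots$ of $R$, each at most half of the preceding one. Put $\rho'_n=0$ and $\sigma_n'=\lambda^2=\sigma_0$. Then Condition C holds. Since $x\mapsto\lambda(x)$ is continuous, the functions $q_n$ are Borel for every Borel multipolicy. For a Nash equilibrium, Proposition \ref{prop:game}(a) gives $E=\X_*$. By Proposition \ref{prop:game}(b), $\pi^2$ needs exponential memory in every Borel Nash equilibrium, so (c) fails.
\end{proof}

\begin{theorem}\label{thm:disc}
Let $\gamma\in(0,1]$. Consider games satisfying Assumption B, with finitely many states, with time-independent states, actions and transitions, and with rewards $\br_n=\gamma^n\br$.
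\begin{description}
\item[(a)] If $\gamma=1$, every such game has a Borel stationary Nash equilibrium.
\item[(b)] If $\gamma<1$, there is such a two-person game in which $\pi^2$ needs exponential memory in every Borel Nash equilibrium.
\end{description}
\end{theorem}

\begin{proof}
Part (a) follows from Theorem \ref{thm:exist}(c).

(b) If $\gamma\le1/2$, take $\rho_n=\rho_n'=(1-\gamma)\gamma^n$ and $\sigma_n=\sigma_n'=\gamma^n$ in Example \ref{ex:main}. Condition C holds with $\lambda^2=1$, and we conclude as in Theorem \ref{thm:gap}.

If $\gamma>1/2$, choose $K\ge2$ with $\kappa:=\gamma^K\le1/2$, and take $\delta$ so small that $2^{K-1}\delta\le1/8$. Replace the direct return to $\{0,1\}$ by a chain of $K-1$ new states, each with one action and zero rewards. After $(\cc,\cc)$, the chain is entered with probability $2^{K-1}\delta$. From each new state the process goes to $\partial$ with probability $1/2$, and otherwise advances. From the last one it advances to $0$ or $1$ with equal probabilities. Assumption B still holds. Put
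\[
\br(d)=(1-\kappa)(d,1),\qquad\br(\omega_1)=(\gamma^{K-1},0),\qquad\br(\omega_2)=(0,\gamma^{K-1}).
\]

Start in $\{0,1\}$. Visit number $n$ to this set, counted from $0$, occurs at time $nK$ and pays $(1-\kappa)\kappa^n(d,1)$. A state $\omega_k$ entered from that visit pays $\kappa^{n+1}$ to player $k$. After $(\cc,\cc)$, each of $0,1$ is reached with probability $\delta/2$, and absorption inside the chain has the same effect as a direct move to $\partial$. Hence the proof of Proposition \ref{prop:game} applies to the successive visits, with the reward sequences for the factor $\kappa$ and with $M_{nK}(\pi^2)$ in place of $M_n(\pi^2)$. So every Borel Nash equilibrium has $M_{nK}(\pi^2)>2^{\eta n}$ for infinitely many $n$.
\end{proof}

We finish with ordinary stochastic games, in which there are no goals and each player maximizes an expected sum of $\gamma$-discounted stage payoffs. Here $M_n(\pi^2)$ is defined as in Definition \ref{def:mem}, with the current state in place of $(i_n,\bl_n)$.

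\begin{theorem}\label{thm:classic}
For every $\gamma\in(0,1)$ there is a two-person $\gamma$-discounted stochastic game on $\X\cup\{\partial\}$, with at most nine actions per player in each state and with transitions supported on at most two states, that has the following property. If $\pi^2$ is Borel and $M_n(\pi^2)\le2^{\eta n}$ for all large $n$, then, for any $\pi^1$, the initial states in $\X$ from which $(\pi^1,\pi^2)$ is a Nash equilibrium form a $\mu$-null set. For all sufficiently small $\gamma$, the transitions can be taken deterministic.
\end{theorem}

\begin{proof}
Choose $\delta\le\min\{1/8,2\gamma\}$, not necessarily rational, small enough for Lemma \ref{lem:gate}. In state $x\in\X$, use the action set of $P_{x_0}$ and the stage payoffs
\[
P_{x_0}(a,b)+\tfrac\delta2(1-x_1)\I\{a=b=\cc\},\qquad\tfrac18\I\{a=b\}.
\]
After $(\cc,\cc)$, the state moves to $(x_1,x_2,\ldots)$ with probability $\delta/(2\gamma)$. In all other cases it moves to $\partial$, which is absorbing and has zero payoffs. For small $\gamma$ we may take $\delta=2\gamma$, which makes the transitions deterministic.

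Fix an initial state $x$, and let $h_n(x)$ be the unique history that has not been absorbed by time $n$. Let $V_n$ be the expected discounted payoff of player 1 from $h_n(x)$ onwards. Then
\[
0\le V_n\le\frac{1/2+\delta/2}{1-\delta/2}<1 .
\]
With later play fixed, the game at $h_n(x)$ is \eqref{eq:gate}, with $P=P_{x_n}$, $u=(V_{n+1}+1-x_{n+1})/2\in[0,1]$ and some $u'\ge0$. As in Proposition \ref{prop:game}(a), equilibrium from $x$ implies that the functions \eqref{eq:u} satisfy \eqref{eq:rec} at $x$. The current state at $h_n(x)$ is $(x_n,x_{n+1},\ldots)$, so $\#U_n(x)\le M_n(\pi^2)$. Proposition \ref{prop:key} completes the proof.
\end{proof}

\begin{remark}
In this game a state in $\X$ has only two predecessors. A policy that recalls the last $K$ states and action profiles therefore has $M_n\le2^K$ at the nonabsorbing states, which are the only ones used in the proof. So the game has no Borel equilibrium with bounded recall. In particular, it has no equilibrium of the semi-Markov or almost Markov types of \cite{BD,JN}.
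\end{remark}

\begin{remark}
The lower bounds are proved for infinitely many $n$, not for all large $n$, and we have not determined the best exponent. They concern exact equilibria only. Under Assumption B, consider the game in which success counts only if $\tau_D\le T$. Backward induction with Borel selections gives a Borel Markov equilibrium of this game. In the original game, no deviation from it gains more than $(1-\beta)^T$. Thus Borel Markov $\epsilon$-Nash equilibria, in the sense of \cite{GW}, exist for real goals and every $\epsilon>0$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{BD} P. Barelli and J. Duggan, A note on semi-Markov perfect equilibria in discounted stochastic games, \emph{J. Econom. Theory} 151 (2014), 596--604.
\bibitem{DGP} C. Daskalakis, P. W. Goldberg and C. H. Papadimitriou, The complexity of computing a Nash equilibrium, \emph{SIAM J. Comput.} 39 (2009), 195--259.
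\bibitem{Fan} K. Fan, Fixed-point and minimax theorems in locally convex topological linear spaces, \emph{Proc. Natl. Acad. Sci. USA} 38 (1952), 121--126.
\bibitem{GW} X. Guo and X. Wen, Nonstationary nonzero-sum Markov games under a probability criterion, arXiv:2505.10126, 2025.
\bibitem{HL} Z. Hellman and Y. J. Levy, Measurable selection for purely atomic games, \emph{Econometrica} 87 (2019), 593--629.
\bibitem{Hochman} M. Hochman, On self-similar sets with overlaps and inverse theorems for entropy, \emph{Ann. of Math.} 180 (2014), 773--822.
\bibitem{HG} X. Huang and X. P. Guo, Nonzero-sum stochastic games with probability criteria, \emph{Dyn. Games Appl.} 10 (2020), 509--527.
\bibitem{HGP} X. Huang, X. P. Guo and J. Peng, A probability criterion for zero-sum stochastic games, \emph{J. Dyn. Games} 4 (2017), 369--383.
\bibitem{JN} A. Ja\'skiewicz and A. S. Nowak, Stationary almost Markov perfect equilibria in discounted stochastic games, \emph{Math. Oper. Res.} 41 (2016), 430--441.
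\bibitem{Kechris} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.
\bibitem{Levy} Y. Levy, Discounted stochastic games with no stationary Nash equilibrium: two examples, \emph{Econometrica} 81 (2013), 1973--2007.
\bibitem{LM} Y. J. Levy and A. McLennan, Corrigendum to ``Discounted stochastic games with no stationary Nash equilibrium: two examples'', \emph{Econometrica} 83 (2015), 1237--1252.
\bibitem{MT} A. McLennan and R. Tourky, Imitation games and computation, \emph{Games Econom. Behav.} 70 (2010), 4--11.
\bibitem{MP} J.-F. Mertens and T. Parthasarathy, Equilibria for discounted stochastic games, in: A. Neyman and S. Sorin (eds.), \emph{Stochastic Games and Applications}, Kluwer, 2003, 131--172.
\bibitem{OO} G. Ochs and V. I. Oseledets, Topological fixed point theorems do not hold for random dynamical systems, \emph{J. Dynam. Differential Equations} 11 (1999), 583--593.
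\bibitem{Shapley} L. S. Shapley, Stochastic games, \emph{Proc. Natl. Acad. Sci. USA} 39 (1953), 1095--1100.
\bibitem{Tits} J. Tits, Free subgroups in linear groups, \emph{J. Algebra} 20 (1972), 250--270.
\bibitem{WGGZ} X. Wen, X. P. Guo, X. Guo and Z. Zheng, Approximation and error bounds for zero-sum stopping games with probability criteria, arXiv:2611.20428, 2026.
\bibitem{White} D. J. White, Minimizing a threshold probability in discounted Markov decision processes, \emph{J. Math. Anal. Appl.} 173 (1993), 634--646.
\end{thebibliography}

\end{document}
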